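# Efficiency Thresholds for Two-Stage Structured Identification of Modal Systems with Many Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal model can be identified by fitting an additive MIMO model and then projecting its numerators onto the rank-one matrices. This procedure is asymptotically efficient when the number of channels is fixed. We ask how many channels it tolerates. We consider open-loop experiments with white Gaussian input and noise, and a fixed number of distinct modes with linearly independent shapes. The numbers $n_u$ of inputs and $n_y$ of outputs both tend to infinity, more slowly than the sample size. Let $S$ be the total signal-to-noise energy. The projection biases the poles along the gradient of the log-determinant of the modal Gram matrix. For generic poles and $n_un_y=O(S)$, the projected pole estimate is efficient if and only if $n_un_y=o(\sqrt S)$. A change of weight restores efficiency for $n_u+n_y=o(\sqrt S)$. When $n_un_y/S$ has a finite positive limit, no second stage of any kind is efficient. At bounded signal-to-noise ratio, compressing the channels before the first stage gives efficiency for $n_u+n_y=o(S)$. Once $n_y$ is of order $S$, no estimator is efficient for all mode shapes.

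## 1 Introduction

Flexible structures are commonly modeled as sums of second-order modes, each with a rank-one numerator matrix. The rank constraint reduces the number of numerator parameters per mode from $n_un_y$ to $n_u+n_y-1$. It therefore matters most when there are many actuators and sensors.

González, van der Hulst, Classens and Oomen [1] impose this structure in two stages. They estimate an additive model with free numerators by refined instrumental variables, and project it onto the modal models using the estimated inverse covariance as a weight. They prove asymptotic efficiency in open loop, in line with the indirect prediction error method [2] and the extended invariance principle [3]. All these results keep the number of parameters fixed.

Several effects of a growing dimension are known elsewhere. Estimated weights bias minimum-distance and moment estimators, increasingly so as the number of restrictions grows [4,5]. Many nuisance parameters can make maximum likelihood inefficient [6], as in conditional direction-of-arrival estimation [7]. Efficient inference on linear functionals of large low-rank matrices is studied in [8]. The bias and variance inflation found below are of these known types. However, these works do not determine the effect on the poles of a modal system. Nor do they decide whether the unstructured fit still contains the information that a better second stage would need.

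This paper answers both questions for open-loop white Gaussian experiments, under Assumptions 1 to 3 below. The contributions are as follows.

- **C1.** We derive the pole bias of the estimator in [1]. For generic poles and $n_un_y=O(S)$, that estimator is efficient exactly when $n_un_y=o(\sqrt S)$. If $n_un_y/S$ has a positive limit, it turns a consistent first-stage estimate into an inconsistent one. We also give a weight that is efficient for $n_u+n_y=o(\sqrt S)$.
- **C2.** We prove that no function of the first-stage output is efficient when $n_un_y/S$ has a finite positive limit. For comparable $n_u$ and $n_y$, the new weight thus works up to the order at which every second stage fails.
- **C3.** For bounded signal-to-noise ratio, we construct an estimator that is efficient when $n_u+n_y=o(S)$. We show that efficiency for all mode shapes is impossible when $n_y/S$ is bounded away from zero.

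Section 2 describes the setup and Section 3 the estimators. Section 4 contains C1 and C2, and Section 5 contains C3. Section 6 solves a single-mode example, and Section 7 concludes. Two technical lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and $\langle A,A'\rangle_\Sigma=\operatorname{tr}(A^\top\Sigma^{-1}A')$, with norm $\|\cdot\|_\Sigma$. For scalar filters $f=\sum_\tau f_\tau q^{-\tau}$, we set $\langle f,f'\rangle=\sum_\tau f_\tau f'_\tau$. We often use
$$|\langle A,A'\rangle|\le\sqrt{\operatorname{rank}A}\;\|A\|_F\|A'\|.\tag{1}$$

## 2 System and model setup

Let $g_i(q,a)$ be the zero-order-hold equivalent, with period $h$, of $1/A_i(p)$, where $A_i(p)=1+a_{i,1}p+a_{i,2}p^2$. The vector $a\in\mathbb R^{2K}$ collects the denominator coefficients. Let $\mathcal A_0$ be the set of $a$ for which the $2K$ poles are distinct, stable and non-real, with imaginary parts in $(-\pi/h,\pi/h)$. Starting from rest, the system generates
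$$y(t_k)=\sqrt s\sum_{i=1}^K g_i(q,a^*)\,\psi_{l,i}\psi_{r,i}^\top u(t_k)+v(t_k),\qquad k=1,\dots,N.\tag{2}$$
The mode shapes are the columns of $\Psi_l\in\mathbb R^{n_y\times K}$ and $\Psi_r\in\mathbb R^{n_u\times K}$. They may depend on $N$, as may the dimensions, the noise covariance $\Sigma_0$, and the signal-to-noise scale $s$. Put
$$S=Ns,\qquad n=n_u+n_y,\qquad d=n_un_y,\qquad \gamma=d/S .$$

**Assumption 1 (Modes).** $K$, $h$ and $a^*\in\mathcal A_0$ are fixed. Moreover, $\Psi_l^\top\Sigma_0^{-1}\Psi_l\to G_l\succ0$ and $\Psi_r^\top\Psi_r\to G_r\succ0$.

**Assumption 2 (Experiment).** The vectors $u(t_k)\sim\mathcal N(0,I)$ and $v(t_k)\sim\mathcal N(0,\Sigma_0)$ are all independent, and $\Sigma_0\succ0$ is unknown.

**Assumption 3 (Many channels).** $S\to\infty$, $\min(n_u,n_y)\to\infty$, and $n=o(N)$.

A constant $s$ corresponds to a fixed total signal-to-noise ratio. The choice $s\asymp d$ corresponds to a fixed ratio per input-output pair.

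We next define the efficiency bound. Let $\alpha,\alpha'$ index entries of $a$, and let $i,i'$ be the modes they belong to.

The $3K$ filters $g_i,\partial_\alpha g_i$ are linearly independent on $\mathcal A_0$. Indeed, the sampled poles are distinct, so a linear relation among these filters gives one among $1/A_i$, $p/A_i^2$ and $p^2/A_i^2$, which must be trivial. Hence the following two Gram matrices are positive definite:
$$\Gamma_{ii'}(a)=\langle g_i,g_{i'}\rangle,\qquad \Lambda_{\alpha\alpha'}(a)=\langle(\partial_\alpha g_i)^\perp,(\partial_{\alpha'}g_{i'})^\perp\rangle .$$
Here $\perp$ removes the projection onto $\operatorname{span}(g_1,\dots,g_K)$. At $a^*$, define
$$(\mathcal I_1)_{\alpha\alpha'}=\Lambda_{\alpha\alpha'}(G_l)_{ii'}(G_r)_{ii'},\qquad \mathcal J_{\alpha\alpha'}=\Lambda_{\alpha\alpha'}(\Gamma^{-1})_{ii'} .$$
Both are positive definite by the Schur product theorem.

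Give $K\times K$ filters the inner product $\sum_\tau\operatorname{tr}(F_\tau^\top G_lF'_\tau G_r)$, and let $G^0=\operatorname{diag}(g_1,\dots,g_K)$. Variations of the mode shapes span the filters $\sum_i g_iT_i^0$, where $T_i^0$ is supported on row $i$ and column $i$. Let $F^0_\alpha$ be the component of $\partial_\alpha G^0$ orthogonal to this space at $a^*$, and let $\mathcal I$ be the Gram matrix of the $F_\alpha^0$.

Allowing arbitrary $T_i^0$ gives $\mathcal I_1$ instead, so $\mathcal I\succeq\mathcal I_1$. The structured and unstructured asymptotic Cramér–Rao bounds for $a$ are $\mathcal I^{-1}/S$ and $\mathcal I_1^{-1}/S$. The efficient score
$$\Delta_\alpha=N^{-1/2}\sum_{k=1}^N v^\top(t_k)\Sigma_0^{-1}\Psi_lF_\alpha^0(q)\Psi_r^\top u(t_k)$$
is Gaussian given $u$, and $\Delta$ converges in law to $\mathcal N(0,\mathcal I)$.

**Definition.** An estimator $\check a$ is *efficient* if
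$$\sqrt S(\check a-a^*)=\mathcal I^{-1}\Delta+o_p(1).\tag{3}$$
This is the usual characterization of regular estimators that attain the bound; see [9, Chapter 8].

## 3 The two-stage method

The estimators below give the same poles after any invertible transformation of the output. We therefore take $\Sigma_0=I$ in the analysis, although the estimators do not know it.

For a scalar filter $f$, let $U_f=N^{-1/2}[f(q)u(t_1),\dots,f(q)u(t_N)]$. Stack $U_{g_1},\dots,U_{g_K}$ vertically to form $X(a)$. Set
$$\sigma=S^{-1/2},\quad Y=\sigma[y(t_1),\dots,y(t_N)],\quad V=[v(t_1),\dots,v(t_N)] .$$
With $B_i^*=\psi_{l,i}\psi_{r,i}^\top$ and $B^*=[B_1^*,\dots,B_K^*]$, equation (2) becomes
$$Y=Y^*+\sigma V,\qquad Y^*=B^*X(a^*).$$
Let $X^+=X^\top(XX^\top)^{-1}$, $P=X^+X$, $P^\perp=I-P$, and $X'[\eta]=\sum_\alpha\eta_\alpha\partial_\alpha X$. These matrices are evaluated at $a^*$ when they have no argument, and at $\hat a$ when they carry a hat. As in variable projection [10],
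$$\partial_\alpha P=X^+\partial_\alpha XP^\perp+(X^+\partial_\alpha XP^\perp)^\top.\tag{4}$$

**First stage.** The open-loop correlation equations of [1] are equivalent to $\hat B=Y\hat X^+$ and $\phi(\hat a,Y)=0$, where
$$\Sigma(a)=sYP^\perp(a)Y^\top,\qquad \phi_\alpha(a,Y)=\tfrac12\operatorname{tr}\!\big(\Sigma(a)^{-1}Y\partial_\alpha P(a)Y^\top\big).$$
Thus $\phi$ is the gradient of $-(2s)^{-1}\log\det\Sigma(a)$. Write $\hat\Sigma=\Sigma(\hat a)$ and $\Sigma_*=\Sigma(a^*)=VP^\perp V^\top/N$.

Convergence of the instrumental variable iterations is assumed in [1]. We likewise grant them the desired solution, and let $\hat a$ be the zero of $\phi$ nearest to $a^*$.

**Second stage.** Up to a positive factor, the weighted distance of [1] is $\|r\|_{\hat\Sigma}^2$, where
$$r=(B-\hat B)\hat X+\tilde B\hat X'[a-\hat a]\tag{5}$$
and $\tilde B=\hat B$. It is minimized over $a\in\mathbb R^{2K}$ and all $B$ with $\operatorname{rank}B_i\le1$. Let $\hat a_{\rm P}$ be the pole part of a global minimizer.

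The matrix $\tilde B$ is the numerator at which the weight is evaluated. We also consider the *truncated weight*, for which $\tilde B_i$ is a best rank-one approximation of $\hat B_i$ in $\|\cdot\|_{\hat\Sigma}$. The resulting estimate is denoted by $\hat a_{\rm T}$.

## 4 Statistical analysis

In this section $\gamma=O(1)$. Put $\epsilon=\sigma\sqrt n$, so that $\epsilon^2=o(\gamma)$ and $\epsilon\to0$. Also put
$$\hat\delta=\hat a-a^*,\qquad Z=VX^+,\qquad W_\alpha=B^*\partial_\alpha XP^\perp .$$
Given $u$, the matrices $VP$ and $VP^\perp$ are independent, and the rows of $Z$ are independent $\mathcal N(0,(XX^\top)^{-1})$ vectors. The norm bounds of Lemma 1 in the Appendix are used throughout.

### 4.1 Distribution of the first stage

**Theorem 1 (Unstructured estimate).** *Let Assumptions 1 to 3 hold, and let $\gamma\to\gamma_0<\infty$. Define*
$$\zeta_\alpha=\langle W_\alpha,V\rangle,\qquad \chi_\alpha=\sigma\langle Z\partial_\alpha XP^\perp,V\rangle .$$
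*Then*
$$\sqrt S(\hat a-a^*)=\mathcal I_1^{-1}(\zeta+\chi)+o_p(1),\tag{6}$$
*and $(\zeta,\chi)$ converges in law to $\mathcal N(0,\operatorname{diag}(\mathcal I_1,\gamma_0\mathcal J))$.*

*Proof.* By (4) and Lemma 1(d),
$$\phi_\alpha(a^*,Y)=\sigma\langle(B^*+\sigma Z)\partial_\alpha XP^\perp,V\rangle_{\Sigma_*}=\sigma(\zeta_\alpha+\chi_\alpha)+o_p(\sigma).$$
Given $(u,VP)$, the vector $(\zeta,\chi)$ is centered Gaussian. Its covariance is the Gram matrix of the $W_\alpha$ and the $\sigma Z\partial_\alpha XP^\perp$.

The first diagonal block tends to $\mathcal I_1$ by Lemma 1(a). The off-diagonal block is $O_p(\epsilon)$ by (1). Given $u$, an entry of the second diagonal block has variance $O_p(\sigma^4d)$ and mean
$$\sigma^2n_y\operatorname{tr}\big((XX^\top)^{-1}\partial_\alpha XP^\perp\partial_{\alpha'}X^\top\big)=\gamma(\mathcal J_{\alpha\alpha'}+o_p(1)).$$
This proves the limit law.

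By Lemma 2, the Jacobian of $\phi$ tends to $-\mathcal I_1$ uniformly on $|a-a^*|\le M\sigma$, for each $M$. Since $\phi(a^*,Y)=O_p(\sigma)$, this ball contains exactly one zero, with limiting probability arbitrarily close to one for large $M$. Integrating the Jacobian from $a^*$ to that zero gives (6). $\square$

### 4.2 Bias of the projection

**Theorem 2 (Projected estimates).** *Let Assumptions 1 to 3 hold with $d=O(S)$, and put $c=\frac12\nabla\log\det\Gamma(a^*)$.*

1. *If $d=o(S)$, then*
$$\sqrt S(\hat a_{\rm P}-a^*)=\mathcal I^{-1}\Big(\Delta+\frac d{\sqrt S}\,c\Big)+o_p\Big(1+\frac d{\sqrt S}\Big).\tag{7}$$
2. *If $c\ne0$ and $d/S\to\gamma_0>0$, then $\hat a_{\rm P}$ is inconsistent.*
3. *If $c\neq0$, then $\hat a_{\rm P}$ is efficient if and only if $d=o(\sqrt S)$.*
4. *If $n=o(\sqrt S)$, then $\hat a_{\rm T}$ is efficient.*

*Proof.* We treat both weights together. Let $(a,B)$ be the minimizer, and write
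$$\eta=a-\hat a,\quad D=B-B^*,\quad E=\hat B-B^*,\quad \tilde E=\tilde B-B^*,\quad b_\alpha=\langle E\hat X,\tilde E\,\partial_\alpha\hat X\rangle_{\hat\Sigma}.$$

*Step 1: the first-stage error.* We have $E=B^*(X-\hat X)\hat X^++\sigma V\hat X^+$ and $\hat\delta=O_p(\sigma)$. Hence
$$E=\sigma Z-B^*X'[\hat\delta]X^++E_2,\qquad \|E_2\|=O_p(\sigma\epsilon),\quad\|E_2\|_F=O_p(\sigma).\tag{8}$$
In particular, $\|E\|=O_p(\epsilon)$ and $\|E\|_F^2=O_p(\gamma)$.

For the truncated weight, $\tilde E$ has rank at most $2K$, and the Eckart–Young theorem gives $\|\tilde E\|=O_p(\epsilon)$. Set $\mu=\gamma$ for the original weight and $\mu=\epsilon^2$ for the truncated one. In both cases,
$$\|\tilde E\|=O_p(\epsilon),\qquad\|\tilde E\|_F^2=O_p(\mu),\qquad b=O_p(\mu).$$

For the original weight, (8) gives $b_\alpha=\sigma^2\langle ZX,Z\partial_\alpha X\rangle+o_p(\gamma)$. Given $u$, the inner product has variance $O_p(d)$ and mean
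$$n_y\operatorname{tr}\big((XX^\top)^{-1}X\partial_\alpha X^\top\big)=d\big(\tfrac12\operatorname{tr}(\Gamma^{-1}\partial_\alpha\Gamma)+o_p(1)\big).$$
Therefore, for this weight,
$$b=\gamma(c+o_p(1)).\tag{9}$$

*Step 2: localization.* Let $m=D\hat X+\tilde B\hat X'[\eta]$, so that $r=m-E\hat X$. Comparing the minimizer with $(\hat a,B^*)$ gives
$$\|m\|_{\hat\Sigma}^2\le2\langle D\hat X+B^*\hat X'[\eta],E\hat X\rangle_{\hat\Sigma}+2b^\top\eta .$$
The $3K$ filters are independent, and each $\|\tilde B_i\|_F$ is bounded away from zero. So, with probability tending to one, the left side is at least a constant times $\|D\|_F^2+|\eta|^2$. Since $\operatorname{rank}D\le2K$, inequality (1) yields
$$\|D\|_F+|\eta|+\|r\|=O_p(\varrho),\qquad \varrho:=\epsilon+\mu.\tag{10}$$

Stationarity in $a_\alpha$ reads $\langle r,\tilde B\partial_\alpha\hat X\rangle_{\hat\Sigma}=0$. Substituting $\tilde B=B^*+\tilde E$ and bounding $\langle m,\tilde E\partial_\alpha\hat X\rangle_{\hat\Sigma}$ gives
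$$\langle r,B^*\partial_\alpha\hat X\rangle_{\hat\Sigma}=b_\alpha+O_p\big(\varrho(\|D\|_F+|\eta|)\big).\tag{11}$$

*Step 3: elimination of the mode shapes.* In Steps 3 and 4, assume $\gamma\to0$. Write $\simeq$ for equality up to $O_p(\epsilon^2)+o_p(\sigma+\mu)$. Terms of order $\varrho^2$, $\varrho\sigma$ and $\varrho\sqrt n/N$ are all of this size.

Let $\mathcal T$ be the space of matrices $T$ with blocks $T_i=x_i\psi_{r,i}^\top+\psi_{l,i}z_i^\top$. Let $F_\alpha$ have columns $N^{-1/2}\Psi_lF^0_\alpha(q)\Psi_r^\top u(t_k)$. Then
$$F_\alpha\in B^*\partial_\alpha X+\mathcal TX,\qquad F_\alpha P^\perp=W_\alpha,\qquad\Delta_\alpha=\langle F_\alpha,V\rangle .$$
Moreover, $\langle F_\alpha,TX\rangle=o_p(\|T\|_F)$ uniformly in $T\in\mathcal T$. To see this, apply Lemma 1(a). Only the components of $x_i$ and $z_i$ in the ranges of $\Psi_l$ and $\Psi_r$ contribute to the limit, and $F^0_\alpha$ is orthogonal to these by construction.

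Let $\bar F_\alpha=B^*\partial_\alpha X-\bar T_\alpha X$, with $\bar T_\alpha\in\mathcal T$, be exactly orthogonal to $\mathcal TX$ in $\langle\cdot,\cdot\rangle_{\Sigma_*}$. It has bounded rank, and $\|\bar F_\alpha-F_\alpha\|_F=o_p(1)$. It depends only on $(u,\Sigma_*)$, while $VP$ is independent of $\Sigma_*$ given $u$. Hence
$$\langle\bar F_\alpha,VP\rangle_{\Sigma_*}=\langle F_\alpha,VP\rangle+o_p(1)=\Delta_\alpha-\zeta_\alpha+o_p(1).\tag{12}$$

By (10), each $B_i$ is an outer product of vectors within $O_p(\varrho)$ of $\psi_{l,i}$ and $\psi_{r,i}$. This has two consequences. First, $D$ is within $O_p(\varrho^2)$ of some $D_0\in\mathcal T$. Second, $\bar T_\alpha$ differs from a tangent direction at $B$ by a matrix of bounded rank and norm $O_p(\varrho)$.

Stationarity in that direction, together with (1), gives $\langle r,\bar T_\alpha\hat X\rangle_{\hat\Sigma}=O_p(\varrho^2)$. Subtract this from (11). Since $\|\hat\Sigma-\Sigma_*\|=O_p(\sqrt n/N)$ by Lemma 2, we obtain
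$$\langle r,\bar F_\alpha\rangle_{\Sigma_*}\simeq b_\alpha.\tag{13}$$

*Step 4: the expansion.* By (5), (8) and (10),
$$r=D_0X+B^*X'[\eta]-\sigma VP+B^*X'[\hat\delta]P+r_2,\qquad\|r_2\|=O_p(\varrho^2).$$
Insert this into (13). The first term drops out exactly, and (12) gives
$$(\mathcal I+o_p(1))\eta-\sigma(\Delta-\zeta)+(\mathcal I-\mathcal I_1)\hat\delta\simeq b .$$
In particular, $\eta=O_p(\sigma+\mu)$. Theorem 1 with $\gamma_0=0$ gives $\mathcal I_1\hat\delta=\sigma\zeta+o_p(\sigma)$. Since $a-a^*=\eta+\hat\delta$,
$$\mathcal I(a-a^*)=\sigma\Delta+b+O_p(\epsilon^2)+o_p(\sigma+\mu).\tag{14}$$
Statement 1 follows from (9). If $n=o(\sqrt S)$, then $\gamma\to0$ and $\epsilon^2=o(\sigma)$, which proves Statement 4.

*Step 5: inconsistency.* Take the original weight and $\gamma\to\gamma_0>0$. Comparing $(a,B)$ with $(a,B^*)$ gives
$$\|D\hat X\|_{\hat\Sigma}^2\le2\langle D\hat X,E\hat X-\hat B\hat X'[\eta]\rangle_{\hat\Sigma}.$$
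Hence $\|D\|_F+\|r\|=O_p(\epsilon+|\eta|)$, and (11) implies $|b|=O_p(\epsilon+|\eta|)$. By (9), $b\to\gamma_0c\ne0$, so $\eta$ does not tend to zero in probability. As $\hat a$ is consistent, Statement 2 follows.

Statement 3 follows by applying Statements 1 and 2 along subsequences on which $\gamma$ converges. $\square$

**Remark 1.** The condition $c\ne0$ holds for almost every $a^*$. Indeed, $\log\det\Gamma$ is real analytic on the connected set $\mathcal A_0$. It is not constant, because $\Gamma_{11}\to\infty$ as the first damping ratio tends to zero, while the other entries stay bounded.

**Remark 2.** The determinant of $\Gamma$ is the product of the modal energies times the determinant of the modal correlation matrix. The projection thus acts like an extra likelihood term $\frac d2\log\det\Gamma$, which rewards energetic and weakly correlated modes. For $c\neq0$ and $\sqrt S\ll d\ll S$, imposing the true structure gives a slower rate of convergence than ignoring it.

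### 4.3 A limit on every second stage

The next result shows that no reweighting, bias correction or iteration of the projection is efficient when $d$ is proportional to $S$.

**Theorem 3 (Loss of information).** *Let Assumptions 1 to 3 hold, and let $d/S\to\gamma_0\in(0,\infty)$. Then no sequence of measurable functions of $(u,\hat a,\hat B,\hat\Sigma)$ is efficient.*

*Proof.* We reverse the sign of the residual. This preserves the first-stage output and produces a plausible data set, but it changes the efficient score.

Let $\Theta(a)=2P(a)-I$, an orthogonal involution, and define
$$R=Y\hat P^\perp,\qquad Y'=Y\Theta(\hat a)=Y-2R,\qquad V'=(Y'-Y^*)/\sigma .$$
Replacing $Y$ by $Y\Theta(a)$ changes neither $YX^+(a)$ nor $\Sigma(a)$. Also, $\Theta\,\partial_\alpha P\,\Theta=-\partial_\alpha P$ by (4). Thus, for all $a$ and $Y$,
$$\phi(a,Y\Theta(a))=-\phi(a,Y).\tag{15}$$

*Step 1: the change in score.* By (4), $\|Y\partial_\alpha P-W_\alpha\|=O_p(\epsilon)$. Taylor expansion gives
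$$R=\sigma VP^\perp-\sum_\alpha\hat\delta_\alpha W_\alpha+R_2,\qquad\|R_2\|=O_p(\sigma\epsilon).\tag{16}$$
The score changes by $2\langle F_\alpha,R\rangle/\sigma$. By (1) and (6),
$$\Delta(Y)-\Delta(Y')=2(\zeta-\mathcal I_1\hat\delta/\sigma)+o_p(1)=-2\chi+o_p(1).\tag{17}$$

*Step 2: the change in likelihood.* Since $R\hat X^\top=0$, equation (16) gives
$$\langle Y^*,R\rangle=\langle B^*(X-\hat X),R\rangle=-\sigma\zeta^\top\hat\delta+O_p(\sigma^2)=O_p(\sigma^2).$$
As $\|Y'\|_F=\|Y\|_F$, it follows that
$$\|V'\|_F^2-\|V\|_F^2=4\sigma^{-2}\langle Y^*,R\rangle=O_p(1).\tag{18}$$

*Step 3: injectivity.* Given $u$, the matrix $Y\Theta(a^*)=Y^*+\sigma V\Theta(a^*)$ has the same law as $Y$. Furthermore, $\|Y'-Y\Theta(a^*)\|_F=O_p(\sigma)$. Lemma 2 therefore controls the Jacobian $H=\partial\phi/\partial a^\top$ for $Y'$ as well as for $Y$.

Fix a neighborhood of $-\mathcal I_1$ consisting of negative definite matrices whose determinants are within a factor two of each other. Let $\mathcal G_M$ be the event that:

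- $|\hat\delta|<M\sigma$;
- $H(a,Y)$ and $H(a,Y')$ lie in this neighborhood for all $|a-a^*|\le M\sigma$;
- the difference in (18) is less than $M$.

Then $\liminf_N\mathbb P(\mathcal G_M)\to1$ as $M\to\infty$. On $\mathcal G_M$, equation (15) shows that $\hat a$ is the unique zero of $\phi(\cdot,Y')$ in the ball. Hence $Y$ and $Y'$ give the same $(\hat a,\hat B,\hat\Sigma)$. In particular $Y=Y'\Theta(\hat a(Y'))$, so for fixed $u$ the map $Y\mapsto Y'$ is injective on $\mathcal G_M$.

*Step 4: the Jacobian of the reflection.* Write $H=H(\hat a,Y)$ and $H'=H(\hat a,Y')$. The implicit function theorem gives $\mathrm d\hat a=-H^{-1}\partial_Y\phi[\mathrm dY]$, and
$$\mathrm dY'\,\hat\Theta=\mathrm dY+\sum_\alpha Y(\partial_\alpha\hat\Theta)\hat\Theta\,\mathrm d\hat a_\alpha .$$
By Sylvester's determinant identity, the absolute Jacobian determinant is $|\det(I-H^{-1}G)|$. Here column $\alpha$ of $G$ is $\partial_Y\phi(\hat a,Y)[Y(\partial_\alpha\hat\Theta)\hat\Theta]$.

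Differentiating (15) in $Y$ shows that this column equals $-\partial_Y\phi(\hat a,Y')[Y\partial_\alpha\hat\Theta]$. Differentiating (15) in $a$ then gives $H'-G=-H$. The absolute Jacobian determinant is therefore $|\det H'/\det H|\ge\frac12$.

*Step 5: conclusion.* Change variables conditionally on $u$. For every measurable set $\mathcal E$,
$$\mathbb P\big(\mathcal G_M,\ (u,Y')\in\mathcal E\big)\le2e^{M/2}\,\mathbb P\big((u,Y)\in\mathcal E\big).$$
Thus every quantity that is $o_p(1)$ at $Y$ is also $o_p(1)$ at $Y'$.

If a function of $(u,\hat a,\hat B,\hat\Sigma)$ satisfied (3), it would satisfy (3) at both data sets, with the same left side on $\mathcal G_M$. This would force $\Delta(Y)-\Delta(Y')=o_p(1)$. By (17) and Theorem 1, that difference converges in law to $\mathcal N(0,4\gamma_0\mathcal J)$, a contradiction. $\square$

## 5 Estimation from compressed channels

The loss in Theorem 3 can be avoided by reducing the dimension before fitting the poles. We combine two familiar devices: canonical correlation analysis, and a small pilot sample as in adaptive estimation [11].

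Let $\mathcal A\subset\mathcal A_0$ be a known compact set that contains $a^*$ in its interior and contains no other reordering of its modes. The estimator $\hat a_{\rm C}$ is computed as follows.

1. From the first $N_0$ samples, form $\hat C_{yy}=N_0^{-1}\sum_k y(t_k)y^\top(t_k)$ and $\hat C_{yu}=N_0^{-1}\sum_k y(t_k)u^\top(t_{k-1})$.
2. Let $L_0$ and $L_u$ contain the $K$ leading left and right singular vectors of $\hat C_{yy}^{-1/2}\hat C_{yu}$. Put $L_y=\hat C_{yy}^{-1/2}L_0$.
3. Apply the two-stage method of [1] to the remaining samples of $L_u^\top u$ and $L_y^\top y$. In its first stage, minimize $\det\Sigma(a)$ over $\mathcal A$.

**Theorem 4 (Range of efficient estimation).** *Let Assumptions 1 to 3 hold.*

1. *Suppose $s=O(1)$ and $n=o(S)$. Choose $N_0=o(N)$ with $n=o(N_0s)$, for instance $N_0=\lceil N\sqrt{n/S}\rceil$. Then $\hat a_{\rm C}$ is efficient.*
2. *If $\liminf n_y/S>0$, no estimator based on $(u,y)$ is efficient for every sequence of mode shapes satisfying Assumption 1.*

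*Proof of Statement 1.* The joint spectrum of $(u,y)$ is bounded. The concentration and net argument of Lemma 1(a) therefore gives
$$\|\hat C_{yy}-C\|=o_p(1),\qquad\|\hat C_{yu}-\sqrt s\,\Psi_lG_1^0\Psi_r^\top\|=O_p\big(\sqrt{n/N_0}\big)=o_p(\sqrt s).$$
Here $C=I+s\Psi_l(\Gamma\circ\Psi_r^\top\Psi_r)\Psi_l^\top$, with $\circ$ the entrywise product. The diagonal matrix $G_1^0$ contains the modal step responses at time $h$, which are positive.

The matrix $C$ is bounded and leaves the range of $\Psi_l$ invariant. By singular subspace perturbation [12], the largest principal angle between the ranges of $L_y$ and $\Psi_l$ is $o_p(1)$, and likewise for $L_u$ and $\Psi_r$. By output invariance, we may replace $L_y$ by an orthonormal basis of its range such that $L_y^\top\Psi_l\to G_l^{1/2}$.

Condition on the pilot sample. The compressed data follow (2) with $K$ inputs and $K$ outputs, the same limits $G_l$ and $G_r$, and noise $L_y^\top v+w$. The term $w$ has two parts:

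- the response to $(I-L_uL_u^\top)u$, which is independent of $(L_u^\top u,v)$ and has a uniformly $o_p(1)$ spectrum;
- an exponentially decaying transient of size $O_p(1)$.

By the lag expansion in Lemma 1(b), adding $w$ changes $V\mathbb X^\top(a)$ by $o_p(1)$ uniformly in $a$, where $\mathbb X$ is the regressor stack of the Appendix. It also changes $VV^\top/N$ by $o_p(1)$. So Lemma 1(a)–(c) hold for the compressed data.

In fixed dimension, these three bounds suffice for Lemma 2, (6) and (14). Indeed, Gaussianity and independence were used there only to bound linear and quadratic functions of $V\mathbb X^\top$, which is now an $O_p(1)$ matrix of fixed size. Here $\epsilon^2$, $\mu$ and $b$ are all of order $\sigma^2$. Thus (14) gives (3) with the score of the compressed data.

That score differs from $\Delta$ by $o_p(1)$. This follows from a conditional second-moment bound, since $N_0=o(N)$ and both subspace angles vanish.

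It remains to check that the global minimizer in the first stage is the zero of $\phi$ analyzed above. The matrix $Y(P(a^*)-P(a))Y^\top$ converges uniformly on $\mathcal A$, with two derivatives, to the noise-free residual covariance $\Omega(a)\succeq0$. This limit vanishes only when the model has the true poles, that is, at $a^*$. Since $s$ is bounded,
$$s^{-1}\log\frac{\det\Sigma(a)}{\det\Sigma_*}=s^{-1}\log\det(I+s\Omega(a))+o_p(1)$$
with two derivatives. The leading term is at least a constant times $\operatorname{tr}\Omega(a)$, and has Hessian $2\mathcal I_1$ at $a^*$. The minimizer is therefore consistent, and it is the only stationary point in a fixed ball around $a^*$ with probability tending to one. $\square$

*Proof of Statement 2.* Fix $\Sigma_0=I$ and $\Psi_r$. Draw the rows of $\Psi_l$ independently from $\mathcal N(0,G_l/n_y)$. With probability tending to one, $\|\Psi_l^\top\Psi_l-G_l\|\le n_y^{-1/4}$. An estimator that is efficient along every admissible sequence satisfies (3) uniformly on these sets, and hence also under this prior. The score $\Delta_1$ would then be within $o_p(1)$ of a function of $(u,Y)$.

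Write $Y=\Psi_l\Xi_0+\sigma V$ and $F_1=\Psi_l\Xi_1$, where the $K\times N$ matrices $\Xi_0$ and $\Xi_1$ depend only on $u$. The filter $F_1^0$ is orthogonal to $g_ixe_i^\top$ for every $x$ and $i$, which gives $\Xi_1\Xi_0^\top\to0$. Also, $\Xi_0\Xi_0^\top\to\Gamma\circ G_r\succ0$.

Let $\Xi$ be $\Xi_1$ with its rows projected onto the orthogonal complement of the rows of $\Xi_0$. Then $\|\Xi-\Xi_1\|_F=o_p(1)$, so
$$\Delta_1=\langle\Psi_l,V\Xi^\top\rangle+o_p(1),\qquad V\Xi^\top=Y\Xi^\top/\sigma .$$
The matrix $V\Xi^\top$ is thus a function of the data, and $\|V\Xi^\top\|_F^2/n_y$ has a positive limit.

Given $(u,Y)$, the rows of $\Psi_l$ are independent Gaussian vectors with covariance $(n_yG_l^{-1}+S\,\Xi_0\Xi_0^\top)^{-1}$. Hence $\langle\Psi_l,V\Xi^\top\rangle$ is conditionally Gaussian. With probability tending to one, its variance is at least a constant times $n_y/(n_y+S)$, which is bounded away from zero. No function of the data approximates it to $o_p(1)$. $\square$

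**Remark 3.** With a fixed signal-to-noise ratio per input-output pair, $S\asymp Nd$. Assumption 3 then implies $n=o(\sqrt S)$, so the truncated weight is efficient without compression. For generic poles, the original weight is efficient if and only if $n_un_y=o(N)$.

## 6 A single-mode example

For one mode the bias can be seen in closed form. Take $K=1$, and replace the sample Gram matrices $U_fU_{f'}^\top$ in the weight by their white-input limits $\langle f,f'\rangle I$. Let $\kappa$ be the fraction of $\|\hat\Sigma^{-1/2}\hat B\|_F^2$ that lies outside the leading singular value. Evaluate $c=\frac12\nabla\log\Gamma$ and $\bar\Lambda=\Lambda/\Gamma$ at $\hat a$.

The second-stage cost is proportional to
$$\|B-(1-c^\top\eta)\hat B\|_{\hat\Sigma}^2+\|\hat B\|_{\hat\Sigma}^2\,\eta^\top\bar\Lambda\eta .$$
Minimizing over rank-one $B$ leaves a multiple of $\kappa(1-c^\top\eta)^2+\eta^\top\bar\Lambda\eta$. Hence
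$$\hat a_{\rm P}-\hat a=\frac{\kappa\,\bar\Lambda^{-1}c}{1+\kappa\,c^\top\bar\Lambda^{-1}c}.$$

As $h\to0$, the inner products divided by $h$ tend to continuous-time $\mathcal H_2$ inner products. The squared norms of $1/A$, $p/A^2$ and $p^2/A^2$ are $1/(2a_1)$, $1/(4a_1^3)$ and $1/(4a_1^3a_2)$, and the last two filters are orthogonal. Thus
$$c\to\Big(-\frac1{2\hat a_1},\,0\Big)^{\!\top},\qquad\bar\Lambda\to\operatorname{diag}\Big(\frac1{4\hat a_1^2},\frac1{2\hat a_1^2\hat a_2}\Big).$$
In this limit, the projected natural frequency and damping ratio are
$$\hat\omega_{\rm P}=\hat\omega,\qquad\hat\xi_{\rm P}=\hat\xi\,\frac{1-\kappa}{1+\kappa}.$$
The projection lowers the damping ratio whenever $\hat B$ has rank above one.

For a rough sense of scale, take 10 inputs, 100 outputs, and a lightly damped mode whose response energy is $10^4$ times the noise variance. Then $\kappa\approx9\cdot99/11000\approx0.08$. The damping ratio drops by about 15%, while its Cramér–Rao standard deviation is about 2%. These figures are evaluations of the formula, not simulation results.

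## 7 Conclusions

We studied two-stage modal identification with many channels, in open loop with white Gaussian signals. For comparable numbers of inputs and outputs, the results give three thresholds for efficient pole estimation.

| Method | Efficient when | Proved not efficient when |
|---|---|---|
| Projection of [1], generic poles | $n=o(S^{1/4})$ | $S^{1/4}\lesssim n\lesssim S^{1/2}$ |
| Best second stage | $n=o(S^{1/2})$ | $n\asymp S^{1/2}$ |
| Best estimator, for all mode shapes | $n=o(S)$, $s$ bounded | $n\gtrsim S$ |

The first threshold is caused by noise in the weight, and is removed by one singular value decomposition per mode. The second is caused by information discarded in the unstructured fit. The third arises because the mode shapes can no longer be learned from the data.

Closed-loop data, colored signals, a bounded number of inputs, and two-stage methods with $n_un_y\gg S$ are not covered.

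## Appendix A. Technical lemmas

Fix a compact subset of $\mathcal A_0$ with $a^*$ in its interior. Suprema over $a$ refer to this set. Let $\mathbb X(a)$ stack the matrices $U_f$ for all derivatives $f$ of the $g_i$ of order at most three, including order zero.

**Lemma 1.** *Let Assumption 2 hold with $\Sigma_0=I$ and $n=o(N)$. Then:*

(a) *$\|U_fU_{f'}^\top-\langle f,f'\rangle I\|=o_p(1)$, uniformly over these filters and their parameters.*

(b) *$\sup_a\|V\mathbb X^\top(a)\|=O_p(\sqrt n)$ and $\sup_a\|V\mathbb X^\top(a)\|_F=O_p(\sqrt d)$.*

(c) *$\|V\|=O_p(\sqrt N)$ and $\|\Sigma_*-I\|=o_p(1)$.*

(d) *If $F=FP^\perp$ is a function of $(u,VP)$, then $\langle F,V\rangle_{\Sigma_*}=\langle F,V\rangle+o_p(\|F\|_F)$.*

*Proof.* (a) Write $U_\tau$ for $U_{q^{-\tau}}$. For fixed lags and unit vectors $x,x'$, the variable $x^\top U_\tau U_{\tau'}^\top x'$ is a Gaussian quadratic form. Its matrix has spectral norm at most $1/N$ and Frobenius norm at most $N^{-1/2}$. By the Hanson–Wright inequality [13, Theorem 6.2.1], it deviates from its mean by more than $t\le1$ with probability at most $2e^{-c_0Nt^2}$, for an absolute constant $c_0$.

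A union bound over two $1/4$-nets, each of size at most $9^{n_u}$, proves (a) for pure delays. The general case follows from $U_f=\sum_\tau f_\tau U_\tau$, the bound $\|U_\tau\|\le\|U_0\|=O_p(1)$, and the uniform exponential decay of $f_\tau$.

(b) Given $u$, the Gaussian matrix bound [13, Theorem 7.3.1] and a second-moment computation give
$$\mathbb E\|VU_\tau^\top\|\le\|U_0\|(\sqrt{n_u}+\sqrt{n_y}),\qquad\mathbb E\|VU_\tau^\top\|_F\le\|U_0\|\sqrt d .$$
Sum these bounds with weights $\sup_a|f_\tau|$.

(c) The matrix $N\Sigma_*$ is Wishart with $N-Kn_u$ degrees of freedom. Both claims follow from the two-sided singular value bound [13, Theorem 4.6.1].

(d) Write $VP^\perp=(N\Sigma_*)^{1/2}\Upsilon$. Given $u$, the rows of $\Upsilon$ form a uniform orthonormal frame in the range of $P^\perp$, independent of $(\Sigma_*,VP)$. The difference in (d) equals $\sqrt N\langle(\Sigma_*^{-1/2}-\Sigma_*^{1/2})F,\Upsilon\rangle$. Its conditional second moment is
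$$\frac N{N-Kn_u}\|(\Sigma_*^{-1/2}-\Sigma_*^{1/2})F\|_F^2=o_p(\|F\|_F^2).\qquad\square$$

By (a), $P(a)$ and its first three derivatives have the form $\mathbb X^\top Q\mathbb X$ with $\sup_a\|Q\|=O_p(1)$. Similarly, $X^+$, its first derivatives, and $P^\perp\partial_\alpha X^\top$ have the form $\mathbb X^\top Q$. If $\gamma=O(1)$, then (b) gives
$$\sup_a\|Y\mathbb X^\top(a)\|_F=O_p(1).\tag{19}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, with $S\to\infty$, $n=o(N)$ and $\gamma=O(1)$. Fix $M>0$. Uniformly over $|a-a^*|\le M\sigma$ and $\|\tilde Y-Y\|_F\le M\sigma$,*
$$\frac{\partial\phi}{\partial a^\top}(a,\tilde Y)=-\mathcal I_1+o_p(1),\qquad\|\Sigma(a)-\Sigma(a^*)\|=O_p(\sqrt n/N),$$
*where $\Sigma(\cdot)$ is computed from $\tilde Y$.*

*Proof.* Changing $V$ by at most $M$ in Frobenius norm preserves Lemma 1(b), (c) and (19). On the ball, $\|Y^*P^\perp(a)\|=O_p(\sigma)$. Hence $\|\tilde YP^\perp(a)\partial_\alpha X^\top(a)\|=O_p(\sigma\sqrt n)$.

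By (4) and (19), the matrix $C_\alpha=\tilde Y\partial_\alpha P(a)\tilde Y^\top$ has Frobenius norm $O_p(\sigma\sqrt n)$. Since $\partial_\alpha\Sigma=-sC_\alpha$ and $s\sigma^2=1/N$, the second claim follows.

For the first claim, differentiate $\phi$:
$$2\partial_{\alpha'}\phi_\alpha=\operatorname{tr}\big(\Sigma^{-1}\tilde Y\partial^2_{\alpha\alpha'}P(a)\tilde Y^\top\big)+s\operatorname{tr}\big(\Sigma^{-1}C_{\alpha'}\Sigma^{-1}C_\alpha\big).$$
The last term is $O_p(n/N)$. By (19), $\tilde Y\partial^2P(a)\tilde Y^\top$ has nuclear norm $O_p(1)$, so $\Sigma^{-1}$ may be replaced by $I$ at a cost of $o_p(1)$. The resulting trace has $O_p(1)$ Lipschitz constants in $a$ and $\tilde Y$, again by (19). It may therefore be evaluated at $(a^*,Y)$.

Now substitute $Y=Y^*+\sigma V$. The identity
$$\operatorname{tr}(Y^*P(a)Y^{*\top})=\|Y^*\|_F^2-\|B^*(X-X(a))P^\perp(a)\|_F^2$$
shows that the signal term is $-2\langle W_\alpha,W_{\alpha'}\rangle$, which tends to $-2(\mathcal I_1)_{\alpha\alpha'}$. The cross term is $O_p(\sigma)$. Given $u$, the noise term $\sigma^2\operatorname{tr}(V\partial^2PV^\top)$ has mean zero, because $\operatorname{tr}P(a)$ is constant. Its variance is $O_p(\sigma^4d)=o_p(1)$. $\square$
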